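# Minimax error of estimation schemes for sensitivity indices of the conditional standard deviation of bounded outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Badowski constructed unbiased estimation schemes for the mean and the variance-based sensitivity indices of the conditional variance of a stochastic model output given the parameters. We determine how far their Monte Carlo rate extends to a class of concave functions of the conditional variance, including its fractional powers. We consider all models with independent parameters and outputs in $[0,1]$, without smoothness assumptions.

For the conditional standard deviation the rate is lost. The smallest worst-case mean squared error of a scheme with $n$ model evaluations, biased or not, is $(1+o(1))\ln n/(27n)$ for each unnormalized main and total index. For the mean it is $(1+o(1))\ln n/(4n)$. For a function $\psi$ of the variance from our class the error has order $n^{-1}\sum_{b\le n}\psi(1/b)^2$. The logarithm comes from fixing the evaluations in advance: an unbiased sequential estimator of each index of the standard deviation has bounded variance and uses at most twelve evaluations on average.

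## Introduction

The output of a stochastic model remains random after its parameters are fixed. Sensitivity analysis is therefore applied to characteristics of its conditional distribution. For the conditional expectation, estimators of sensitivity indices with mean squared error $O(1/n)$ after $n$ model evaluations are known [1, 14, 15].

Badowski [1] extended this to every function of conditional moments that has an unbiased estimator based on a fixed number of replications. His main example is the conditional variance. He described such estimators as *estimation schemes*, which fix in advance the copies of the parameters and of the noise at which the model is evaluated.

The conditional standard deviation is not covered by this construction. One could hope to reach it at the same rate by allowing bias, unequal numbers of replications, or common random numbers. We show that this is impossible in the worst case over outputs in $[0,1]$, and we find the exact asymptotic error of the best scheme (Theorem 2). For a class of concave functions of the variance we find the order of this error (Theorem 1). We also determine which functions in the class admit unbiased estimators with bounded variance and bounded expected cost (Theorem 3). For $\mathrm{Var}^\gamma$ the answer is as follows.

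| Exponent | Minimax error of schemes | Unbiased estimator with bounded variance and expected cost |
|---|---|---|
| $1/2<\gamma<1$ | $\asymp 1/n$ | exists, and can be nonadaptive |
| $\gamma=1/2$ | $\asymp \ln n/n$ | exists, but must be sequential |
| $0<\gamma<1/2$ | $\asymp n^{-2\gamma}$ | does not exist |

Our estimands are nested expectations. The upper bounds build on multilevel Monte Carlo [7], antithetic level differences [3], the jackknife in nested simulation [10], and removal of bias by randomization [2, 13]. For the standard deviation, the general multilevel theorem of [7] is in its borderline case and gives only $O(\ln^2 n/n)$.

Adaptive numbers of replications are known to help in nested simulation [8]. The closest lower bound that we know is due to Lee and Valiant [11]. They obtain a logarithmic gap between adaptive and nonadaptive estimation of a small fraction of heavy coins in a population. Our hard models are also populations of coins.

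The recent preprints [5, 6, 16] concern optimal rates and adaptivity for nested expectations. We have not seen their full texts, so we cannot exclude an overlap in the orders of the error for the mean. We know of no earlier result giving the constants in Theorem 2, or the rates of Theorem 1 for sensitivity indices.

The power series defining our class of functions are those of Mendo [12]. His Bernoulli factory for $\sqrt v$ needs $v^{-1/2}$ tosses on average. We obtain bounded cost by allowing an unbounded estimate, and by starting classical inverse sampling [4] only after an initial success.

Chapter 1 recalls the definitions and the inequality that we take from the literature. Chapter 2 states and proves the results. The longer calculations are in the appendices.

## 1. Literature overview

### 1.1. Functions of conditional variance and their sensitivity indices

A *model* $\alpha$ consists of the distributions of independent parameters $P=(P_1,\dots,P_N)$, the distribution of a noise variable $R$ independent of $P$, and a measurable function $f$. Its output is $f(P,R)$. Throughout, $f$ takes values in $[0,1]$, and "worst case" refers to all such models with a given $N\ge1$.

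For a function $\psi:[0,1]\to[0,1]$ put
$$v(P)=\mathrm{Var}(f(P,R)\mid P)\le \tfrac14,\qquad q(P)=\psi(v(P)).$$
Fix a nonempty $J\subset\{1,\dots,N\}$, with complement $\sim J$. The estimands of [1] for $Q=\psi(\mathrm{Var})$ are the mean and the main and total sensitivity indices,
$$AveQ=\mathbb E q,\qquad VQ_J=\mathrm{Var}\,\mathbb E(q\mid P_J),\qquad VQ_J^{tot}=\mathbb E\,\mathrm{Var}(q\mid P_{\sim J}).$$
The letter $G$ denotes any one of the three.

Each index equals $\langle q,\Pi q\rangle$ for an orthogonal projection $\Pi$ in the $L^2$ space of $P$. For the main index $\Pi u=\mathbb E(u\mid P_J)-\mathbb Eu$. For the total index $\Pi u=u-\mathbb E(u\mid P_{\sim J})$. In both cases
$$(\Pi u)(P)=\mathbb E\big(u(P')-u(P'')\mid P\big).\tag{1}$$
For the main index, $P'$ is $P$ with the coordinates outside $J$ redrawn, and $P''$ is an independent copy of $P$. For the total index, $P'=P$, and $P''$ is $P$ with the coordinates in $J$ redrawn.

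### 1.2. Estimation schemes and more general procedures

Take an infinite sequence of independent copies of each of $P_1,\dots,P_N,R$. A vector in $\mathbb N_+^{N+1}$ selects one copy of each, and hence one evaluation of $f$. A *scheme* [1] is a finite set $A$ of such vectors together with a measurable function of the $|A|$ resulting outputs. Its cost is $|A|$. For an unbiased scheme, the product of cost and variance is its *inefficiency constant*.

We shall also consider two larger classes.

- A *nonadaptive procedure* draws a finite list of pairs, each consisting of a parameter value and the index of a noise copy. The law of the list may depend on the distribution of $P$, but the list is drawn without access to $f$ or to the noise. The procedure evaluates $f$ on the list and returns a possibly randomized function of the list and the outputs. This covers schemes, Latin hypercube designs and randomized multilevel estimators.
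- A *sequential procedure* may also use earlier outputs to choose the next pair or to stop.

As in [1], noise copies can be reused, but their values are not observed.

### 1.3. The van Trees inequality

We use the following special case of the van Trees inequality [9]. Let $\theta$ have density $\theta_0^{-1}\cos^2(\pi\theta/(2\theta_0))$ on $[-\theta_0,\theta_0]$. Given $\theta$, observe finitely many independent discrete variables whose probabilities are affine in $\theta$ and whose scores are bounded. If their total Fisher information is at most $I$ for all $\theta$, then every estimator $T$ of a $C^1$ function $\bar G(\theta)$ satisfies
$$\mathbb E(T-\bar G(\theta))^2\ \ge\ \frac{(\mathbb E\,\bar G'(\theta))^2}{I+\pi^2/\theta_0^2}.\tag{2}$$

## 2. Own research

### 2.1. Main theorems

We call $\psi$ *admissible* if
$$\psi(v)=\sum_{t\ge1}c_t\big(1-(1-v)^t\big),\qquad c_t\ge0,\quad \sum_t c_t=1,$$
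and $\psi(v)/v^\beta$ is nonincreasing on $(0,1]$ for some $\beta<1$. We may and do take $\beta\ge1/2$. By the binomial series, $v^\gamma$ is admissible for $0<\gamma<1$.

An admissible function is increasing and concave, with $\psi(0)=0$ and $\psi(1)=1$. Compare the probabilities that a binomial variable equals 1, equals 2, and is positive. This gives
$$v\psi'(v)\le\psi(v),\qquad v^2|\psi''(v)|\le2\psi(v).\tag{3}$$
Put
$$w_b=\psi(1/b)^2,\qquad S_n=\sum_{b=1}^n w_b .$$
The ratio $S_n/n$ decreases to zero. Let $e_n(G)$ be the infimum, over all schemes of cost at most $n$, of the worst-case mean squared error in estimating $G$. The schemes may be biased.

**Theorem 1.** *For admissible $\psi$ there are positive constants $c,C,n_0$, depending only on $\psi$, such that for each of the three estimands and all $n\ge n_0$,*
$$c\,S_n/n\ \le\ e_n(G)\ \le\ C\,S_n/n .$$
*In particular, schemes attain the error $O(1/n)$ if and only if $\int_0^1\psi(v)^2v^{-2}\,dv<\infty$.*

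**Theorem 2.** *For $\psi(v)=\sqrt v$, every $N$ and every nonempty $J$, as $n\to\infty$,*
$$e_n(AveQ)\sim\frac{\ln n}{4n},\qquad e_n(VQ_J)\sim e_n(VQ_J^{tot})\sim\frac{\ln n}{27\,n}.$$

The lower bounds in both theorems hold for all nonadaptive procedures of expected cost at most $n$, even if $P$ is known to be uniform on $[0,1]^N$.

**Theorem 3.** *Let $\psi$ be admissible. Consider unbiased procedures for $G$ whose variance and expected cost are both bounded over all models.*

*(a) Such a nonadaptive procedure exists if and only if $\sum_b w_b<\infty$.*

*(b) Such a sequential procedure exists if and only if $\psi(v)=O(\sqrt v)$.*

*(c) For $\psi(v)=\sqrt v$ there is such a sequential procedure for $AveQ$ with expected cost at most $4$ and variance at most $4/\pi$. For each sensitivity index there is one with expected cost at most $12$ and variance at most $32/\pi^2$.*

### 2.2. Lower bounds for nonadaptive procedures

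An event of probability $\lambda$ is most efficiently measured by blocks of about $1/\lambda$ replications. A nonadaptive procedure has to divide its budget among all values of $\lambda$. We make this precise by integrating (2) over $\lambda$.

Write $\mathrm{Po}_k(u)=e^{-u}u^k/k!$. A *test pair* consists of a probability measure $\nu$ on $[0,1]$ and a bounded measurable function $h$, not $\nu$-a.e. zero, with $\int h\,d\nu=\int xh\,d\nu=0$. Define
$$\mathcal I(t)=\sum_{k\ge0}\frac{\big(\int \mathrm{Po}_k(tx)h(x)\,\nu(dx)\big)^2}{\int \mathrm{Po}_k(tx)\,\nu(dx)},\qquad \Lambda=\int_0^\infty\frac{\mathcal I(t)}{t^2}\,dt,\tag{4}$$
$$D(\lambda)=\int\psi(\lambda x)h(x)\,\nu(dx).$$

We have $\mathcal I\le\|h\|_\infty^2$. As $t\to0$, the terms with $k=0$ and $k=1$ are $O(t^4)$ and $O(t^3)$, and the others sum to $O(t^2)$. Hence $\Lambda<\infty$. The term with $k=0$ and uniqueness of Laplace transforms give $\Lambda>0$.

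**Lemma 4.** *Suppose that a test pair satisfies $\inf_{0<\lambda\le1}D(\lambda)/\psi(\lambda)>0$. For $G=AveQ$ let $m=c_G=1$. For a sensitivity index let $0<m<1$ and $c_G=2(1-m)\psi(1/4)$.*

*For each $\varepsilon\in(0,1)$ there are $\lambda_1\in(0,1)$ and $z\ge1$ with the following property. For $n>z/\lambda_1$, every nonadaptive procedure of expected cost at most $n$ has worst-case mean squared error at least*
$$(1-\varepsilon)^4\,\frac{m\,c_G^2}{\Lambda n}\int_{z/n}^{\lambda_1}\frac{D(\lambda)^2}{\lambda^2}\,d\lambda .$$

*Proof.* Let $r$ be the worst-case error of the procedure.

*The models.* Let $P$ be uniform on $[0,1]^N$. Fix one coordinate in $J$ and divide its range into $M$ equal cells. Let $R=(E_1,\dots,E_M)$ have independent standard exponential coordinates. Put $f(P,R)=\mathbf 1\{E_i\le\rho_i\}$ when the chosen coordinate lies in cell $i$. Since $q$ depends only on this coordinate, both indices equal $\mathrm{Var}\,q$.

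Fix $\lambda\in(0,1/2)$, put $\theta_0=\varepsilon/\|h\|_\infty$, and draw $\theta$ as in Section 1.3. Given $\theta$, choose the rates $\rho_i$ independently as follows.

- With probability $1-m$, cell $i$ is *ordinary* and $\rho_i=\ln2$.
- With probability $m$, it is *rare* and $\rho_i=\lambda x_i$, where $x_i$ has distribution $\nu_\theta=(1+\theta h)\nu$.

*The estimand.* On an ordinary cell $q=\psi(1/4)$. On a rare cell $q=q_\lambda(x_i)$, where
$$q_\lambda(x)=\psi\big(e^{-\lambda x}(1-e^{-\lambda x})\big).$$
Since $u(1-2u)\le e^{-u}(1-e^{-u})\le u$ for $0\le u\le1/2$, concavity gives
$$(1-2\lambda)\psi(\lambda x)\le q_\lambda(x)\le\psi(\lambda x).$$

The estimand is the empirical mean or variance of $M$ conditionally independent numbers in $[0,1]$. It is therefore within $2/\sqrt M$ in $L^2$ of the corresponding population value $\bar G_\lambda(\theta)$. That value is $\mu_1$ or $\mu_2-\mu_1^2$, where
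$$\mu_k=(1-m)\psi(1/4)^k+m\int q_\lambda^k\,d\nu_\theta .$$
Differentiating, we get
$$\bar G_\lambda'(\theta)=\pm m\,c_GD(\lambda)+o(\psi(\lambda))\qquad(\lambda\to0),$$
uniformly in $\theta$. The sign is plus for the mean and minus for the indices. We can thus choose $\lambda_1<1/2$ so that
$$|\mathbb E\,\bar G'_\lambda(\theta)|\ge(1-\varepsilon)\,m\,c_GD(\lambda),\qquad\lambda\le\lambda_1 .$$

*The information.* Condition on the list of evaluations. Let $b_i$ be the number of distinct noise copies used in cell $i$, so that $\mathbb E\sum_ib_i\le n$. Given the rates, outputs belonging to distinct pairs of a cell and a noise copy are independent. All other outputs are repetitions.

Each of the $b_i$ outputs in a rare cell has the law of the indicator that a Poisson variable of mean $\lambda x_i$ is positive. The sum of these $b_i$ Poisson variables is sufficient for $x_i$. Hence all outputs can be simulated, without knowledge of $\theta$, from the types of the visited cells and these sums.

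These observations are independent across cells given $\theta$. Since $1+\theta h\ge1-\varepsilon$, cell $i$ carries Fisher information at most $m\,\mathcal I(b_i\lambda)/(1-\varepsilon)$. Put
$$\bar I(\lambda)=\frac m{1-\varepsilon}\,\mathbb E\sum_{i:\,b_i>0}\mathcal I(b_i\lambda).$$
Apply (2) conditionally on the list, and then Jensen's inequality. This gives
$$\big(\sqrt r+2/\sqrt M\big)^2\Big(\bar I(\lambda)+\frac{\pi^2}{\theta_0^2}\Big)\ \ge\ (1-\varepsilon)^2m^2c_G^2D(\lambda)^2 .\tag{5}$$

*Integration over $\lambda$.* The law of the list does not depend on $\lambda$, and $\int_0^\infty\mathcal I(b\lambda)\lambda^{-2}d\lambda=b\Lambda$. Therefore
$$\int_{z/n}^{\lambda_1}\Big(\bar I(\lambda)+\frac{\pi^2}{\theta_0^2}\Big)\frac{d\lambda}{\lambda^2}\le n\Big(\frac{m\Lambda}{1-\varepsilon}+\frac{\pi^2}{z\theta_0^2}\Big)\le\frac{nm\Lambda}{(1-\varepsilon)^2}$$
for $z$ large enough. Multiply (5) by $\lambda^{-2}$, integrate, and let $M\to\infty$. ∎

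These models are reaction networks in the sense of [1]. A single molecule can be converted by one of $M$ reactions, and the parameter selects the active one. The function $f$ is the random time change construction of the number of product molecules at time 1.

*Proof of the lower bound in Theorem 1.* Let $\nu$ be uniform on $\{0,\frac12,1\}$, and let $h$ take the values $-1,2,-1$ there. Then
$$3D(\lambda)=2\psi(\lambda/2)-\psi(\lambda)\ge(2^{1-\beta}-1)\psi(\lambda).$$
Apply Lemma 4 with $\varepsilon=1/2$, and with $m=1/2$ for the indices. The substitution $b=1/\lambda$ gives the lower bound
$$\frac cn\int_{1/\lambda_1}^{n/z}\psi(1/b)^2\,db\ \ge\ \frac cn\big(S_{\lfloor n/z\rfloor}-S_{\lceil1/\lambda_1\rceil}\big).$$
For large $n$ the last difference is at least a fixed fraction of $S_{\lfloor n/z\rfloor}$, and $S_{\lfloor n/z\rfloor}\ge S_n/(2z)$. ∎

The exact constants require a better test pair. We construct it in Appendix B.

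**Lemma 5.** *There is a sequence of test pairs with $\int\sqrt x\,h\,d\nu\to1$ and $\limsup\Lambda\le4$.*

*Proof of the lower bound in Theorem 2.* Here $D(\lambda)=\sqrt\lambda\int\sqrt x\,h\,d\nu$. Lemmas 4 and 5 show that the lower limit of $n/\ln n$ times the error is at least $mc_G^2/4$. For the mean this is $1/4$. For the indices it is $m(1-m)^2/4$, which equals $1/27$ at $m=1/3$. ∎

### 2.3. Estimators at a fixed parameter value

Put $g(0)=0$ and, for $k\ge1$,
$$g(k)=\frac{\Gamma(k+\frac12)}{\Gamma(k)},\qquad a_k=\frac{g(k)}{2(2k-1)}=\frac{\Gamma(k-\frac12)}{4\,\Gamma(k)} .$$
In Appendix A we check that
$$g(k-1)=\Big(1-\frac1{2k-1}\Big)g(k),\qquad k-\tfrac12\le g(k)^2\le k,\qquad\sum_{k\ge1}\frac{a_k^2}k=\frac14 .\tag{6}$$

Fix an integer $j\ge2$ and a parameter value with conditional variance $v$. A *group* consists of $j$ outputs $Z_1,\dots,Z_j$ at this value, with independent noises. From a group and an independent $U$, uniform on $[0,1)$, form the count
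$$\xi=\lfloor W+U\rfloor,\qquad W=\sum_{i=1}^j(Z_i-\bar Z)^2 .$$
Then $\mathbb E\xi=(j-1)v$. Since $W\le j/4$, we have $0\le\xi\le j-1$.

For $b$ independent groups put
$$K=\xi_1+\dots+\xi_b,\qquad F_b=\psi\Big(\frac{g(K)^2}{(j-1)b}\Big).$$
The argument of $\psi$ lies in $[0,1]$ by (6). For $b\ge2$, let $F_{b-1}^{(i)}$ be the same statistic computed from the $b-1$ groups other than the $i$th. Define
$$\Delta_b=F_b-\frac1b\sum_{i=1}^bF^{(i)}_{b-1},\qquad\omega_b=\frac{b\,\mathbb E\Delta_b^2}{w_b}.$$
The following lemma is proved in Appendix C.

**Lemma 6.** *The following hold with constants $C$ depending only on $\psi$ and $j$.*

*(i) $\mathbb E(F_b-\psi(v))^2\le CS_b/b$. For $\psi(v)=\sqrt v$ the bound improves to $C/b$.*

*(ii) $\sum_{b\ge2}\omega_b\le C$.*

*(iii) For $\psi(v)=\sqrt v$ and every integer $b_0\ge1$,*
$$\sum_{b>b_0}\omega_b\le\frac{1-2\sqrt v}{4(j-1)}+Cb_0^{-1/4}.$$

Part (ii) bounds the whole sum at each parameter value. Bounding each term by its own worst case would cost a further logarithm.

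### 2.4. Schemes attaining the lower bounds

Fix $\delta\in(0,1]$, integers $b_0,L\ge1$, and a number $\tau>0$. For $1\le l\le L$ let $b_l=\lceil(1+\delta)b_{l-1}\rceil$. *Level $l$* consists of the integers $b$ with $b_{l-1}<b\le b_l$. Put
$$\phi_l(P)=\mathbb E(F_{b_l}\mid P),\qquad z_l=\sum_{b\text{ in level }l}\frac{w_b}b,$$
$$\Omega(P)=\sum_{b>b_0}\omega_b(P),\qquad\eta=\sqrt{S_{b_0}/b_0}.$$
Note that $1/b_0\le\eta^2\le1$.

From $b_l$ groups at $P$, compute $D_l(P)$ as $F_{b_l}$ minus the average of $F_{b_{l-1}}$ over all subsets of $b_{l-1}$ groups. Its conditional mean is $\phi_l-\phi_{l-1}$.

By telescoping, $D_l$ is the sum over $b$ in level $l$ of the averages of $\Delta_b$ over all subsets of $b$ groups. The Minkowski and Cauchy–Schwarz inequalities therefore give
$$\mathbb E(D_l^2\mid P)\le\Big(\sum_{b\text{ in level }l}\sqrt{w_b\omega_b/b}\Big)^2\le z_l\sum_{b\text{ in level }l}\omega_b(P).\tag{7}$$

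**The scheme for the mean.** Take the average of $\lceil b_0\tau\rceil$ copies of $F_{b_0}(P)$. For each $l$, add the average of $\lceil\tau z_l\rceil$ copies of $D_l(P)$. All copies use independent parameters and noises. The result has expectation $\mathbb E\phi_L$. By (7), its variance is at most
$$\tau^{-1}\big(\mathbb E\Omega+1/b_0\big).\tag{8}$$

**The scheme for an index.** We need two further statistics, each computed from new noise copies.

Let $H(P)$ be the average of $b_0$ conditionally independent copies of $F_{b_0}(P')-F_{b_0}(P'')$. By (1) and Lemma 6(i),
$$\mathbb E(H\mid P)=\Pi\phi_0,\qquad|H|\le1,\qquad\mathbb E(H^2\mid P)\le(\Pi q)^2+C\eta .$$

Let $H_l(P)$ be the value of $F_{b_l}+F_{b_{l-1}}-2F_{b_0}$ at $P'$ minus its value at $P''$. Each value is computed from initial segments of one sequence of $b_l$ groups. Again by (1) and Lemma 6(i),
$$\mathbb E(H_l\mid P)=\Pi(\phi_l+\phi_{l-1}-2\phi_0),\qquad\mathbb E(H_l^2\mid P)\le C\eta^2 .$$

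The estimator is the sum of the following averages, with all copies independent.

| Statistic | Number of copies averaged |
|---|---|
| $F_{b_0}(P)H(P)$ | $\lceil b_0\tau\rceil$ |
| $2D_l(P)H(P)$, for $1\le l\le L$ | $\lceil\tau z_l\rceil$ |
| $D_l(P)H_l(P)$, for $1\le l\le L$ | $\lceil\delta\tau z_l\rceil$ |

The factors of each product are independent given $P$. Since $\Pi$ is self-adjoint, the expectation of the estimator is
$$\langle\phi_0,\Pi\phi_0\rangle+\sum_{l=1}^L\langle\phi_l-\phi_{l-1},\Pi(\phi_l+\phi_{l-1})\rangle=\langle\phi_L,\Pi\phi_L\rangle .$$
By (7) and Lemma 6(ii), its variance is at most
$$\tau^{-1}\Big(4\,\mathbb E\big(\Omega\,(\Pi q)^2\big)+C\eta/\delta\Big),\tag{9}$$
where $C$ depends only on $\psi$ and $j$.

**Bias and cost.** For both estimators the absolute bias is at most $2\sup|\phi_L-q|$.

The statistics $D_l$, $H_l$ and $H$ cost $jb_l$, $2jb_l$ and $2jb_0^2$ evaluations. For $b$ in level $l$ we have $b_l\le(1+\delta)b$, so $\sum_lb_lz_l\le(1+\delta)S_{b_L}$. The $b_l$ grow geometrically, so rounding up the numbers of copies adds $O(b_L)$ evaluations. The total cost is thus at most
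$$j(1+\delta)(1+3\delta)\,\tau S_{b_L}+C'\Big(\tau\sum_{b\le b_L}\frac{w_b}b+b_L\Big),\tag{10}$$
where $C'$ depends only on $j,\delta,b_0$.

Finally, we integrate out the auxiliary variables $U$. This does not increase the mean squared error, and it produces schemes in the sense of Section 1.2.

*Proof of the upper bound in Theorem 1.* Take $j=2$ and $\delta=b_0=1$. Put $\tau=cn/S_n$, and let $L$ be maximal with $b_L\le cn$. For a small constant $c$ and large $n$, the cost (10) is at most $n$.

The variances (8) and (9) are $O(S_n/n)$ by Lemma 6(ii). Since $b_L\ge cn/2$, the squared bias is $O(S_{b_L}/b_L)=O(S_n/n)$ by Lemma 6(i). The last assertion of the theorem follows by comparing $\sum_bw_b$ with an integral. ∎

The constant $1/27$ in the upper bound comes from an elementary inequality.

**Lemma 7.** *If $0\le q\le1/2$, then $\mathbb E\big((1-2q)(\Pi q)^2\big)\le1/27$ for both projections $\Pi$.*

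*Proof.* Let $X$ take values in $[0,1]$ and have mean $a$. Then
$$(1-X)(X-a)^2=a^2(1-X)+X(1-X)(X-2a).$$
If $a\ge1/2$, the last term is nonpositive, so the expectation is at most $a^2(1-a)\le4/27$. If $a<1/2$, the last term is at most $X(1-2a)^2/4$. The expectation is then at most
$$a^2(1-a)+a(1-2a)^2/4=a/4<4/27 .$$
For the main index apply this to $X=2\mathbb E(q\mid P_J)$, noting that $\Pi q$ is a function of $P_J$. For the total index apply it to $X=2q$ conditionally on $P_{\sim J}$. ∎

*Proof of the upper bound in Theorem 2.* Now $w_b=1/b$. Keep $j,\delta,b_0$ fixed, with $\delta<1$. Let $L$ be maximal with $b_L\le n/\sqrt{\ln n}$, and put
$$\tau=\frac{n}{j\,\kappa_\delta\ln n},\qquad\kappa_\delta=\frac{(1+\delta)(1+3\delta)}{1-\delta}.$$
The cost (10) is at most $(1-\delta)n+o(n)$. By Lemma 6(i), the squared bias is $O(\sqrt{\ln n}/n)$.

For an index, (9) and Lemmas 6(iii) and 7 give
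$$\limsup_{n\to\infty}\frac{n\,e_n(G)}{\ln n}\le j\,\kappa_\delta\Big(\frac1{27(j-1)}+Cb_0^{-1/4}+\frac{C\eta}\delta\Big).$$
Let $b_0\to\infty$, then $\delta\to0$, and then $j\to\infty$. The bound tends to $1/27$. For the mean, (8) and Lemma 6(iii) give $1/4$ in the same way. ∎

### 2.5. Unbiased procedures

*Proof of Theorem 3.* For the constructions it is enough to find, at each parameter value, an unbiased estimator $Y$ of $\psi(v)$ with uniformly bounded second moment and expected cost. Then $Y(P)$ is unbiased for the mean. By (1),
$$Y(P)\big(Y(P')-Y(P'')\big)\tag{11}$$
is unbiased for an index, provided the three values are computed independently given the parameters. We take $j=2$, so that each count $\xi$ is a Bernoulli variable with mean $v$.

*Sufficiency in (a).* Put $\Delta_1=F_1$. Draw $B$ with probabilities $p_b$ proportional to $w_b/b$, and return $Y=\Delta_B/p_B$. The expected cost is finite because $\sum_b w_b<\infty$. The second moment $\sum_b\mathbb E\Delta_b^2/p_b$ is bounded by Lemma 6(ii). Finally, $\mathbb EY=\lim_b\mathbb EF_b=\psi(v)$ by Lemma 6(i).

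*Necessity in (a).* The average of $n$ independent runs is a nonadaptive procedure with expected cost $O(n)$ and error $O(1/n)$. The lower bound of Section 2.2 forces $S_n$ to be bounded.

*Sufficiency in (b).* Draw one count. If it is 0, return $Y=0$. Otherwise draw further counts up to and including the next 1. Let $T$ be the number of these further counts, and return
$$Y=\sum_tc_t\min(t,T).$$
If $v=0$, the procedure returns 0 after two evaluations. If $v>0$, it uses $1+v\cdot v^{-1}=2$ counts, that is four evaluations, on average. Moreover,
$$\mathbb E\min(t,T)=\sum_{i=0}^{t-1}(1-v)^i=\frac{1-(1-v)^t}v,$$
$$\mathbb E\min(t,T)^2=\sum_{i=0}^{t-1}(2i+1)(1-v)^i\le2\big(\mathbb E\min(t,T)\big)^2 .$$
Hence $\mathbb EY=\psi(v)$, and Minkowski's inequality gives $\mathbb EY^2\le2\psi(v)^2/v$.

*Part (c).* For $\psi(v)=\sqrt v$, the tails $\sum_{t>i}c_t$, $i\ge0$, have generating function $(1-x)^{-1/2}$. So $\sum_tc_t\min(t,T)$ is the coefficient of $x^{T-1}$ in $(1-x)^{-3/2}$, namely $2g(T)/\sqrt\pi$. For $v>0$, (6) gives
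$$\mathbb EY^2\le\frac4\pi\,v\,\mathbb ET=\frac4\pi .$$
Since $Y\ge0$, the second moment of (11) is at most $2(4/\pi)^2$. Its expected cost is at most 12.

*Necessity in (b).* Use the models from the proof of Lemma 4 with $M=2$. Let $\alpha_u$ have success probability $1/2$ in the first cell and $u\le1/2$ in the second. For each of the three estimands,
$$|G(\alpha_u)-G(\alpha_0)|\ge\tfrac14\psi(\tfrac14)\,\psi(u(1-u)).$$

Run the procedure on $\alpha_0$ and $\alpha_u$ with the same random inputs. The run on $\alpha_0$ is independent of the second coordinates of the noise copies. The two runs therefore differ with probability at most $u$ times the expected cost under $\alpha_0$.

Both estimates have bounded second moments. By the Cauchy–Schwarz inequality their expectations differ by $O(\sqrt u)$. Thus $\psi(v)=O(\sqrt v)$. ∎

## Conclusions

For outputs in $[0,1]$, the Monte Carlo rate of the schemes in [1] extends from the conditional variance to exactly those admissible functions of it for which $\int_0^1\psi(v)^2v^{-2}dv$ is finite. The standard deviation just fails this test. No nonadaptive choice of parameter values, numbers of replications or common random numbers improves the constants of Theorem 2. A simple stopping rule removes the logarithm.

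These are worst-case statements. The hard models have very small conditional variance on a set of parameters of fixed probability, and they depend irregularly on the parameters. The lower bounds therefore do not apply under additional smoothness assumptions, or when the conditional variance is bounded away from zero. The schemes of Section 2.4 are designed for the asymptotic constant, and we make no claim about their performance at moderate $n$. The optimal constant for sequential procedures remains open, as do the corresponding questions for unbounded outputs.

## Appendix A. Proof of (6)

The first identity follows from $\Gamma(x+1)=x\Gamma(x)$.

The function $g(x)=\Gamma(x+\frac12)/\Gamma(x)$ is increasing for $x>0$, because $\Gamma$ is log-convex. It satisfies $g(x)g(x+\frac12)=x$. Taking $x=k-\frac12$ and $x=k$ gives $k-\frac12\le g(k)^2\le k$.

Finally, $(k-\frac12)^2-k(k-1)=\frac14$, so
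$$\frac{g(k)^2}k-\frac{g(k-1)^2}{k-1}=\frac{\Gamma(k-\frac12)^2}{4\,k!\,(k-1)!}=\frac{4a_k^2}k,$$
where the subtracted term is read as 0 for $k=1$. Summing over $k$ and using $g(k)^2/k\to1$ gives the last identity. ∎

## Appendix B. Proof of Lemma 5

For $\ell>4$ put $x_0=e^{-\ell}$ and $c=(1-\ell^{-1/2})/\ell$. Let $\nu$ have an atom of mass $\ell^{-1/2}$ at 0 and density $c/x$ on $[x_0,1]$. Put
$$h(x)=x^{-1/2}-\frac2{1+\sqrt{x_0}},\qquad x\in[x_0,1],$$
and choose $h(0)$ so that $\int h\,d\nu=0$. Direct integration gives $\int xh\,d\nu=0$ and
$$c(\ell-4)\le\int\sqrt x\,h\,d\nu\le c\ell .$$
Thus $(\nu,h)$ is a test pair, and the last integral tends to 1 as $\ell\to\infty$. Also $|h(x)|\le x^{-1/2}$ on $[x_0,1]$.

Write $\Lambda=\sum_{k\ge0}\Lambda_k$ according to the terms in (4).

*The term $k=0$.* Its denominator is at least $\ell^{-1/2}$. Since $\int h\,d\nu=0$,
$$\Big|\int e^{-tx}h\,d\nu\Big|\le c\int_{x_0}^1\min(1,tx)\,x^{-3/2}dx\le c\min\big(4\sqrt t,\ 2/\sqrt{x_0}\big).$$
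Since also $\int xh\,d\nu=0$, the same quantity is at most $ct^2$. Splitting the integral over $t$ at $1$ and $1/x_0$, we obtain
$$\Lambda_0\le c^2\sqrt\ell\,(16\ell+5)\to0 .$$

*A bound for $k\ge1$.* Substituting $u=tx$, we see that the $k$th term of $\mathcal I(t)$ is at most $ct\,\Phi_k(t)$, where
$$\Phi_k(t)=\frac{\big(\int_{tx_0}^t\mathrm{Po}_k(u)u^{-3/2}du\big)^2}{\int_{tx_0}^t\mathrm{Po}_k(u)u^{-1}du}\ \le\ \int_{tx_0}^t\mathrm{Po}_k(u)u^{-2}du .\tag{12}$$
The inequality is Cauchy–Schwarz. For $k\ge2$ it gives $\Phi_k\le1$ and, by Fubini's theorem,
$$\Lambda_k\le c\ell\int_0^\infty\mathrm{Po}_k(u)u^{-2}du\le\frac1{k(k-1)}.\tag{13}$$
For $k=1$ substitute $y=1-e^{-u}\le u$. The integral of $y^{-1/2}$ over an interval of length $s$ is at most $2\sqrt s$. Hence $\Phi_1\le4$.

*The limit for fixed $k\ge1$.* By (12), $\Phi_k(t)\le1/(tx_0)$. So the range $t>1/x_0$ contributes at most $c$ to $\Lambda_k$.

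The range $t<1$ contributes $O(c)$. For $k\ge2$ this follows from $\Phi_k(t)\le t$. For $k=1$, the identity $\int xh\,d\nu=0$ gives $|\int\mathrm{Po}_1(tx)h\,d\nu|\le ct^2$, while the denominator in (4) is at least $ct(1-x_0)/e$.

The remaining range contributes at most $c\ell\int_0^1\Phi_k(e^{\ell s})\,ds$. For $0<s<1$ the limits of integration in (12) tend to $0$ and $\infty$. Therefore
$$\Phi_k(e^{\ell s})\to\frac{\Gamma(k-\frac12)^2}{k!\,(k-1)!}=\frac{16a_k^2}k .$$
Bounded convergence gives $\limsup\Lambda_k\le16a_k^2/k$. The bound (13) allows us to sum over $k$, and (6) yields $\limsup\Lambda\le4$. ∎

## Appendix C. Proof of Lemma 6

If $v=0$, all the statistics vanish, so let $v>0$. Put $x=g(K)^2/((j-1)b)$. We have
$$\mathbb EK=(j-1)bv,\qquad\mathrm{Var}\,K\le j\,\mathbb EK .$$
Since $x\le K/b$, admissibility gives
$$\psi(x)\le K^\beta\psi(1/b).\tag{14}$$

*Proof of (i).* By (6), $|g(K)^2-K|\le\mathbf 1\{K\ge1\}$. Hence $\mathbb E(x-v)^2\le Cv/b$. Concavity gives $|\psi(x)-\psi(v)|\le|x-v|\,\psi(v)/v$, so
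$$\mathbb E(F_b-\psi(v))^2\le\frac{C\psi(v)^2}{bv}.$$
This proves the claim for the square root.

For general $\psi$ and $v\ge1/b$, use $S_b\ge\lfloor1/v\rfloor\psi(v)^2\ge\psi(v)^2/(2v)$. For $v<1/b$ we have $\mathbb EK^2\le C$. Then (14) gives $\mathbb EF_b^2+\psi(v)^2\le Cw_b\le CS_b/b$.

*Proof of (ii).* If $K=0$, then $\Delta_b=0$. Let $K\ge1$, and write the argument of $\psi$ in $F^{(i)}_{b-1}$ as $x(1+u_i)$. The first identity in (6) and the bound $\xi_i\le j-1$ give
$$1+u_i=\frac b{b-1}\cdot\frac{g(K-\xi_i)^2}{g(K)^2}=\frac b{b-1}\Big(1-\frac{\xi_i}K+O\Big(\frac{\xi_i}{K^2}\Big)\Big).$$
Since $\sum_i\xi_i=K\le jb$, it follows that
$$\Big|\frac1b\sum_iu_i\Big|+\frac1b\sum_iu_i^2\le\frac C{bK}.\tag{15}$$

Whenever $0\le x(1+u)\le1$, we have
$$|\psi(x(1+u))-\psi(x)-x\psi'(x)u|\le8\psi(x)u^2.\tag{16}$$
For $u\ge-1/2$ this is Taylor's formula, because (3) gives $|\psi''|\le8\psi(x)/x^2$ on $[x/2,1]$. For $u<-1/2$ the left side is at most $2\psi(x)$.

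Combining (3) and (14)–(16), we obtain
$$\frac{b\,\Delta_b^2}{w_b}\le\frac Cb\,K^{-s}\quad\text{on }\{K\ge1\},\qquad s=2-2\beta\in(0,1].\tag{17}$$
If $bv\le1$, use $\mathbb P(K\ge1)\le\mathbb EK$. If $bv>1$, use Chebyshev's bound $\mathbb P(K<\mathbb EK/2)\le4j/\mathbb EK$. Together they give
$$\mathbb E(K^{-s};K\ge1)\le C\min\{bv,(bv)^{-s}\}.\tag{18}$$
Thus $\omega_b\le Cb^{-1}\min\{bv,(bv)^{-s}\}$. The sum of these bounds over $b$ is bounded uniformly in $v$.

*Proof of (iii).* Now $w_b=1/b$, $\omega_b=b^2\,\mathbb E\Delta_b^2$, and we may take $s=1$.

If $v>b_0^{-1/2}$, then (17) and (18) give
$$\sum_{b>b_0}\omega_b\le\frac C{b_0v}\le Cb_0^{-1/2}.$$
This is enough, because $1-2\sqrt v\ge0$. If $v\le b_0^{-1/2}$, then $\sqrt v\le b_0^{-1/4}$, and it suffices to prove
$$\sum_{b>b_0}\omega_b\le\frac1{4(j-1)}+Cb_0^{-1/3}.\tag{19}$$
Let $\mathcal E_b$ be the event that $\xi_1,\dots,\xi_b\le1$. We treat this event and its complement separately.

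Suppose that all but at most one of the outputs in a group lie within $1/(2j)$ of their expectation. Then
$$W=\frac1j\sum_{i<i'}(Z_i-Z_{i'})^2\le\frac{j-1}j+\frac1{2j}<1,$$
so $\xi\le1$. Chebyshev's inequality and independence therefore give $\mathbb P(\xi\ge2)\le Cv^2$, and hence $\mathbb P(\mathcal E_b^c)\le Cbv^2$. By (17) and (18),
$$b^2\,\mathbb E(\Delta_b^2;\mathcal E_b^c)\le\frac Cb\min\Big\{bv^2,\frac1{bv}\Big\}\le Cb^{-4/3}.$$
These terms sum over $b>b_0$ to at most $Cb_0^{-1/3}$.

On $\mathcal E_b\cap\{K=k\}$, with $1\le k\le b$, exactly $k$ of the $b$ deletions lower the count, each by one. By (6),
$$\Delta_b=\frac{g(k)}{\sqrt{(j-1)(b-1)}}\Big(\frac1{2b(2k-1)}-r_b\Big),\qquad r_b=1-\frac1{2b}-\sqrt{1-\frac1b}.$$
We have $0\le r_b\le\frac1{2b^2}\le\frac1{b(2k-1)}$. So the bracket is at most $\frac1{2b(2k-1)}$ in absolute value, and
$$b^2\Delta_b^2\le\frac{a_k^2}{(j-1)(b-1)}.$$

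Let $y=\mathbb P(\xi=1)$. Then $\mathbb P(\mathcal E_b,K=k)\le\binom bky^k(1-y)^{b-k}$. The negative binomial series gives
$$\sum_{b\ge k}\frac1b\binom bky^k(1-y)^{b-k}=\frac1k\sum_{b\ge k}\binom{b-1}{k-1}y^k(1-y)^{b-k}\le\frac1k .$$
Since $b/(b-1)\le1+1/b_0$ for $b>b_0$, we conclude from (6) that
$$\sum_{b>b_0}b^2\,\mathbb E(\Delta_b^2;\mathcal E_b)\le\frac{1+1/b_0}{j-1}\sum_{k\ge1}\frac{a_k^2}k=\frac{1+1/b_0}{4(j-1)}.$$
This proves (19). ∎
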